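# Minimax Estimation of a Local Functional from Designed Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating a nonlinear functional of a periodic function of $d$ variables from $n$ values in Gaussian noise, when the sampling points may be chosen. The functional is assumed to be local, as are integrals of functions of $f$ and its derivatives. For bounded functions in a Besov ball, one randomized design serves all such functionals. Its error is at most $C(\log n)^5$ times the $L_2$ modulus of continuity at $n^{-1/2}$, computed on a fixed multiple of the ball. For translation invariant functionals, the same modulus on the class itself is a lower bound for all randomized designs. On Hölder balls, corresponding bounds hold for sequential designs and the sup-norm modulus, without invariance.

For the integrated squared $k$-th derivative of bounded functions with Sobolev smoothness $m$, $k<m<2k$, we find the exact orders of the minimax error in every dimension. They are $(\log^2 n/n)^{(m-k)/m}$ for randomized designs and $(\log n/n)^{(m-k)/m}$ for sequential designs. Both improve on every fixed design by a power of $n$.

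**Key Words and Phrases.** Modulus of Continuity. Optimal Recovery. Nonlinear Functionals. Randomized Designs. Sequential Designs. Multilevel Sampling.

## 1 Introduction

Let $f$ be an unknown function on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We wish to estimate a number $F(f)$ from the data

$$v_i=f(t_i)+z_i,\qquad i=1,\dots,n,$$

where the $z_i$ are independent $N(0,1)$.

Donoho and Nussbaum (1990) treated $F(f)=\int (f^{(k)})^2$ for $d=1$, equispaced points, and $m$ square integrable derivatives. For $m<2k+1/4$ they found the best root mean squared error to be of order $n^{-4(m-k)/(4m+1)}$. Their paper ends with a negative observation. For linear functionals, random noise is as hard as deterministic noise of size $n^{-1/2}$, and a modulus of continuity measures both difficulties (Donoho, 1994). For quadratic functionals, random noise can be harder by a power of $n$.

We show that, for local functionals, this gap is produced by the design. If the points are well chosen, the ordinary modulus of continuity again governs the error, up to logarithms.

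A design is *fixed* if the $t_i$ are nonrandom. It is *randomized* if they are drawn in advance from some joint distribution. It is *sequential* if $t_i$ may also depend on the earlier data. The minimax root mean squared errors, over estimators and over designs of each kind, satisfy $r_n^{\rm fix}\ge r_n^{\rm ran}\ge r_n^{\rm seq}$.

Let $B=B^m_{p,q}(\mathbb T^d)$, with $m>0$ and $1\le p,q\le\infty$. We give it the usual translation invariant norm, $\|f\|_p$ plus a seminorm defined by differences. Write $\mathcal B(R)$ for the ball of radius $R$. Our prior information is that $f$ belongs to

$$\mathcal F=\{f\in\mathcal B(1):\ f\text{ continuous},\ \|f\|_\infty\le1\}.$$

The case $p=q=2$ gives Sobolev classes, and $p=q=\infty$ gives Hölder–Zygmund classes.

**Definition.** A functional $F:B\to\mathbb R$ is *local* if

$$F(f+u)-F(f)=F(g+u)-F(g)\tag{1}$$

whenever $f=g$ on a neighborhood of the support of $u$.

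Every functional $\int\phi(t,f,\nabla f,\dots,\nabla^kf)\,dt$ that is well defined and finite on $B$ is local. No smoothness of $\phi$ is required. For $s=2$ or $s=\infty$, define the modulus

$$\Omega_s(\delta;\mathcal G)=\sup\{|F(f)-F(g)|:\ f,g\in\mathcal G,\ \|f-g\|_s\le\delta\}.$$

In the first two theorems, $n\ge2$, and $R$ and $C$ depend only on $d,m,p,q$.

**Theorem 1** *For each $n$ there is one randomized design under which every local functional $F$ has an estimator with*

$$\sup_{\mathcal F}\big(E(\hat F-F(f))^2\big)^{1/2}\le C(\log n)^5\,\Omega_2(n^{-1/2};\mathcal B(R)).$$

*If $F$ is translation invariant, then $r_n^{\rm ran}\ge\frac14\Omega_2(n^{-1/2};\mathcal F)$.*

**Theorem 2** *Let $p=q=\infty$, so that $\mathcal F=\mathcal B(1)$. For every local functional,*

$$\tfrac14\,\Omega_\infty(n^{-1/2};\mathcal B(1))\le r_n^{\rm seq}\le C(\log n)^{d+5}\,\Omega_\infty(n^{-1/2};\mathcal B(R)).$$

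For the functional of Donoho and Nussbaum we can also identify the logarithms.

**Theorem 3** *Let $p=q=2$, let $k\ge1$ be an integer with $k<m$, and let $F(f)=Q(f)=\int|\nabla^kf|^2$. In every dimension $d$, as $n\to\infty$:*

*(i) If $m<2k$, then*

$$r_n^{\rm ran}\asymp\Big(\frac{\log^2n}{n}\Big)^{(m-k)/m},\qquad r_n^{\rm seq}\asymp\Big(\frac{\log n}{n}\Big)^{(m-k)/m}.$$

*(ii) If $m>2k$, both errors are of order $n^{-1/2}$. If $m=2k$, both lie between $c(\log n/n)^{1/2}$ and $C(\log n)^{5/2}n^{-1/2}$.*

*(iii) In all cases, $r_n^{\rm fix}\ge c\,n^{-4(m-k)/(4m+d)}$.*

We make three comments. First, the upper and lower bounds in Theorems 1 and 2 involve classes of different sizes. They agree up to logarithms whenever this difference does not affect the order of the modulus. That is so, for example, if $m>d/p$ and $F$ is positively homogeneous.

Second, the dimension enters the upper bounds only through constants, logarithms and the modulus, and in Theorem 3(i) only through constants. A fixed design cannot estimate $Q$ at rate $n^{-1/2}$ unless $m\ge2k+d/4$. A randomized design can do so exactly when $m>2k$.

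Third, the estimator of Theorem 1 evaluates $F$ at $O(n)$ wavelet sums of $O(\log n)$ terms each, and then truncates to the range of $F$. We make no claim about the computational cost in Theorem 2, or about the optimality of the powers $5$ and $d+5$.

The theory of nonlinear functionals has mostly taken the sampling scheme as given. See Bickel and Ritov (1988), Fan (1991), Cai and Low (2005) and Juditsky and Nemirovski (2016) for quadratic functionals, and Lepski, Nemirovski and Spokoiny (1999) for norms. Polyanskiy and Wu (2019) give general modulus theorems for functionals that are linear in a distribution. The closest work we know on chosen points concerns integrals of powers of $f$ itself: Heinrich (2018) for exact values, and Blanchet, Chen, Lu and Ying (2023) for noisy ones. It is also known that clustered sampling estimates a gradient at one point with a dimension-free exponent (Polyak and Tsybakov, 1990).

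Our estimators are multilevel Monte Carlo sums in the sense of Heinrich (1998) and Giles (2008). Giles and Haji-Ali (2019) apply that method to nonlinear functions of noisy averages. In that literature the size of the increments is assumed, or is computed for a particular integrand. Here we deduce it from the modulus of continuity alone. Other borrowed devices are credited where they are used.

The theorems are derived in sections 2 to 6 from five lemmas, whose proofs are in the appendix. Section 7 returns to deterministic noise.

## 2 Local Increments

We write $F(f)$ as a sum of many small increments, each computable from a few local averages, and then estimate the sum by sampling its terms.

Throughout, $L=\log n$. The letters $c,C$ denote positive constants depending only on $d,m,p,q$, and on $k$ where it appears. For convex $\mathcal G$, subdividing a segment gives

$$\Omega_s(a\delta;\mathcal G)\le(1+a)\,\Omega_s(\delta;\mathcal G),\qquad a>0.\tag{2}$$

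By (2), a constant estimator satisfies the upper bounds of Theorems 1 and 2 when $n$ is bounded. So we take $n$ large. Repeated use of (1) shows that, for finitely many $u_\lambda$ with disjoint supports,

$$F\Big(g+\sum u_\lambda\Big)-F(g)=\sum\,[F(g+u_\lambda)-F(g)].\tag{3}$$

Fix an integer $M>m$ and a periodized orthogonal basis $(\psi_\lambda)$ of compactly supported $C^M$ wavelets. The levels are $j\ge j_0$, and we count the scaling functions at level $j_0$ among the wavelets. Normalize so that $\|\psi_\lambda\|_2^2=2^{-jd}$ at level $j$. Then $|\nabla^i\psi_\lambda|\le C2^{ij}$ for $i\le M$, and $f$ has coefficients $\theta_\lambda=2^{jd}\int f\psi_\lambda$.

We use two standard facts (Meyer, 1992; Bergh and Löfström, 1976). With $\theta_{j\cdot}$ denoting the coefficients at level $j$,

$$\|f\|_B\asymp\|\theta\|_b:=\Big\|\big(2^{j(m-d/p)}\|\theta_{j\cdot}\|_{\ell_p}\big)_j\Big\|_{\ell_q},\qquad \|u\|_B\le C\|u\|_p^{1-m/M}\|u\|_{W^M_p}^{m/M}.\tag{4}$$

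To $\lambda$ of level $j$ attach a closed cube $K_\lambda$ with center $t_\lambda\in2^{-j}\mathbb Z^d$ and side $C_02^{-j}$. Take $C_0\ge1$ so large that there is a smooth $\chi_\lambda$, supported in $K_\lambda$ and equal to $1$ near the support of $\psi_\lambda$, with $|\nabla^i\chi_\lambda|\le C2^{ij}$ for $i\le M$. Take $j_0$ so large that the cubes do not wrap around the torus.

Keep only the levels $j\le J=j_0+\lceil m^{-1}\log_2n\rceil$. Split each level into a bounded number of *layers*, within each of which the cubes are disjoint. Order the layers so that their levels do not decrease. There are at most $CL$ layers, and a layer of level $j$ has at most $2^{jd}$ members.

For an array $\theta$ on these levels, put $f_\theta=\sum\theta_\mu\psi_\mu$. Given $\lambda$, let $g$ be the part of this sum belonging to layers before that of $\lambda$, and define

$$D_\lambda(\theta)=F(g+\theta_\lambda\psi_\lambda)-F(g).$$

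Applying (3) to one layer after another gives

$$F(f_\theta)=F(0)+\sum_\lambda D_\lambda(\theta).\tag{5}$$

The *cone* of $\lambda$ consists of $\lambda$ and those $\mu$ in earlier layers for which $K_\mu$ meets $K_\lambda$. It has at most $CL$ members. By (1), $D_\lambda(\theta)$ depends only on the coordinates in the cone.

Let $\Theta$ be a ball of $\|\cdot\|_b$ that contains the truncated coefficients of every $f\in\mathcal B(1)$. Let $X(\epsilon)$ be the set of pairs $x=(\theta',\theta'')\in\Theta\times\Theta$ whose entries are integer multiples of $\epsilon$ and satisfy $|\theta'_\mu-\theta''_\mu|\le9\epsilon$ for all $\mu$. Put

$$\Delta_\lambda(x)=D_\lambda(\theta')-D_\lambda(\theta'').$$

The following lemma is the link between increments and moduli.

**Lemma 1** *There is a constant $R\ge1$, with $f_\theta\in\mathcal B(R)$ for all $\theta\in\Theta$, such that the following holds. Let $F$ be local, let $x\in X(\epsilon)$, and let $\Lambda$ be a layer of level $j$. For all weights $\beta_\lambda\in[0,1]$ and for $s=2,\infty$,*

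$$\sum_{\lambda\in\Lambda}\beta_\lambda|\Delta_\lambda(x)|\le CL\,\Omega_s\big(\epsilon\,2^{-jd/s}\|\beta\|_{\ell_s};\mathcal B(R)\big).$$

From now on $\Omega_s(\delta)$ means $\Omega_s(\delta;\mathcal B(R))$, which we may assume finite.

We next describe the measurements. Fix $\delta\in[n^{-1/2},1]$. Let $\epsilon_0\ge1$ be a constant exceeding every coefficient, in absolute value, of every $f\in\mathcal F$. Put $\epsilon_l=2^{-l}\epsilon_0$, and let $l_*\le CL$ be the first $l$ with $\epsilon_l\le\delta$.

If $v$ is an observation at a uniform random point $t$ of $K_\mu$, then $C_0^d\psi_\mu(t)v$ is unbiased for $\theta_\mu$. Since $|f|\le1$, it is sub-Gaussian with a bounded parameter. For each $\mu$ and $1\le l\le l_*$, imagine averaging $\lceil CL\epsilon_l^{-2}\rceil$ fresh variables of this kind. Move the average toward zero by $\epsilon_l$, stopping at zero, and then round toward zero to a multiple of $\epsilon_l$. Call the result $\theta^l_\mu$, and put $\theta^0=0$.

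These numbers form a *table*, which is never seen in full. A design *opens* an entry by actually taking the observations on which that entry is based.

The table has polynomially many entries. So, with $C$ large, the event $G$ that every average is within $\epsilon_l$ of its mean has probability at least $1-1/n$. On $G$,

$$|\theta^l_\mu|\le|\theta_\mu|,\qquad|\theta^l_\mu-\theta_\mu|\le3\epsilon_l,$$

and hence $x^l=(\theta^l,\theta^{l-1})\in X(\epsilon_l)$. By (5),

$$F(f_{\theta^{l_*}})=F(0)+\sum_{l=1}^{l_*}\sum_\Lambda S_{l,\Lambda},\qquad S_{l,\Lambda}=\sum_{\lambda\in\Lambda}\Delta_\lambda(x^l).\tag{6}$$

The levels above $J$ have squared $L_2$ norm at most

$$\epsilon_0\sum_{j>J}2^{-jd}\|\theta_{j\cdot}\|_{\ell_1}\le C2^{-Jm}\le C/n.$$

If $p=\infty$, their sup norm is also at most $C2^{-Jm}$. So on $G$ we have $\|f-f_{\theta^{l_*}}\|_s\le CL\delta$, for $s=2$ in all cases and for $s=\infty$ when $p=\infty$. By (2), the left side of (6) is then within $CL\Omega_s(\delta)$ of $F(f)$.

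Suppose that, using at most $n/5$ observations in all, we can produce estimates that satisfy, on $G$,

$$E\big(|\hat S_{l,\Lambda}-S_{l,\Lambda}|\ \big|\ \text{table}\big)\le CL\,\Omega_s(\delta).\tag{7}$$

Insert them in (6), and truncate the result to the smallest closed interval containing $F(\mathcal F)$. That interval has length at most $\Omega_s(2)\le3\Omega_s(\delta)/\delta$, so the complement of $G$ contributes at most $3\Omega_s(\delta)$ to the mean absolute error. The mean absolute error is therefore at most $\rho=CL^3\Omega_s(\delta)$.

Finally, take the median of five independent runs. Its error exceeds $y$ with probability at most $10(\rho/y)^3$. Thus (7) yields

$$\sup_{\mathcal F}\big(E(\hat F-F(f))^2\big)^{1/2}\le CL^3\,\Omega_s(\delta).\tag{8}$$

It remains to achieve (7). In both constructions we sample $\nu_l=\lceil\epsilon_l^2/\delta^2\rceil$ increments for each pair $(l,\Lambda)$. Note that $\nu_l\le5\epsilon_l^2/\delta^2$.

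## 3 Randomized Designs

For the $L_2$ modulus it is enough to sample the increments uniformly. The error of uniform sampling is controlled by exactly the weighted sums of Lemma 1.

**Lemma 2** *Let $\Delta\in\mathbb R^N$. Let $\hat S$ be $N$ times the average of $\nu$ entries drawn uniformly with replacement. Then*

$$E\Big|\hat S-\sum\Delta_\lambda\Big|\le3\max\Big\{\sum\beta_\lambda|\Delta_\lambda|:\ \beta\in[0,1]^N,\ \|\beta\|_{\ell_2}^2\le N/\nu\Big\}.$$

For each $l$ and $\Lambda$, draw $\nu_l$ members of $\Lambda$, independently of the table. Open the entries of $\theta^l$ and $\theta^{l-1}$ in their cones, and form $\hat S_{l,\Lambda}$ as in Lemma 2. The weights in that lemma satisfy

$$\epsilon_l2^{-jd/2}\|\beta\|_{\ell_2}\le\epsilon_l/\sqrt{\nu_l}\le\delta.$$

So Lemma 1 gives (7) with $s=2$.

The number of observations is at most

$$\sum_{l,\Lambda}\nu_l\cdot CL\cdot CL\epsilon_l^{-2}\le CL^4\delta^{-2}.$$

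This is below $n/5$ if $\delta$ is a large constant times $L^2/\sqrt n$. Now (8) and (2) give the upper bound of Theorem 1.

The entries opened depend neither on the data nor on $F$. The design consists of nested clusters of points around random centers: many lightly sampled clusters, and a few heavily sampled ones.

## 4 Sequential Designs

Now let $p=q=\infty$. Lemma 1, with $s=\infty$ and all weights equal to one, gives

$$\sum_{\lambda\in\Lambda}|\Delta_\lambda(x)|\le W_l:=CL\,\Omega_\infty(\epsilon_l)\qquad\text{for all }x\in X(\epsilon_l).\tag{9}$$

We would like to sample $\lambda$ with probability proportional to $|\Delta_\lambda|$. The difficulty is that the large increments may be rare, and their positions depend on $f$.

However, $\Theta$ is now a hyperrectangle. So $X(\epsilon_l)$ is a *product* of finite sets, with one factor for each coordinate $x_\mu=(\theta'_\mu,\theta''_\mu)$. This makes a search from coarse to fine scales possible.

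**Lemma 3** *Let $X$ be a product of finite sets indexed by the $\mu$ of level at most $J$. Suppose that $\Delta_\lambda(x)$, $\lambda\in\Lambda$, depends only on the coordinates in the cone of $\lambda$, and that $\sum_\lambda|\Delta_\lambda(x)|\le W$ on $X$. There is a randomized procedure which, for every $x\in X$, reads at most $CL^{2d+1}$ coordinates in sequence and returns a number $Z$ with*

$$EZ=\sum_\lambda\Delta_\lambda(x),\qquad|Z|\le2W.$$

The procedure is a weighted random descent in a tree, as in Knuth (1975). The weights come from dynamic programming on a randomly shifted grid, a device used by Arora (1998). The separation into good and bad indices follows Nazarov, Treil and Volberg (2003).

Let $\hat S_{l,\Lambda}$ be the average of $\nu_l$ independent runs of the procedure on $x^l$, opening table entries as they are requested. A run that meets a coordinate outside its allowed set returns zero; this cannot happen on $G$. By (9) and (2), the conditional standard deviation on $G$ is at most

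$$\frac{2W_l}{\sqrt{\nu_l}}\le CL\,\frac{\delta}{\epsilon_l}\,\Omega_\infty(\epsilon_l)\le CL\,\Omega_\infty(\delta).$$

This is (7) with $s=\infty$. The number of observations is at most $CL^{2d+4}\delta^{-2}$, so we may take $\delta$ to be a constant times $L^{d+2}/\sqrt n$. The upper bound of Theorem 2 follows from (8) and (2).

## 5 The Integrated Squared Derivative

To obtain the exact logarithms for $Q$, we reduce to a simpler problem. Let $a$ be a random variable with

$$|a|\le1,\qquad Ea^2\le\gamma^2,\qquad\gamma=2^{-H},$$

where $H\ge0$ is a known integer. We may draw independent copies of $a$, called *sites*, but we do not see them. At any site we may take conditionally independent measurements $y$ with $E(e^{u(y-a)}\mid a)\le e^{u^2}$ for all real $u$.

**Lemma 4** *For every $n>0$, one can estimate $Ea^2$ from at most $n$ measurements with root mean squared error at most $C\gamma(H+1)^{e/2}n^{-1/2}$. Here $e=2$ if the allocation to sites is made in advance, and $e=1$ if it is sequential.*

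One factor $H+1$ arises because the budget is shared among the possible magnitudes of $a$, as in Levin's investment strategy (see Goldreich, 2017). The other pays for protection against false alarms, and sequential testing removes it. Compare Malloy and Nowak (2014) and Jamieson, Haas and Recht (2016).

Choose a smooth, radial, compactly supported $\Psi$ on $\mathbb R^d$ with $\int|\Psi|=1$ and $\hat\Psi(\xi)=O(|\xi|^M)$ at the origin. Put

$$a(\tau,t)=\int f(t-\tau u)\Psi(u)\,du.$$

Parseval's identity gives Calderón's formula: for $0<\alpha\le m$,

$$\int_0^\infty\tau^{-2\alpha}\int_{\mathbb T^d}a(\tau,t)^2\,dt\,\frac{d\tau}{\tau}=c_\alpha\sum_{\xi\in\mathbb Z^d}|\xi|^{2\alpha}|\hat f(\xi)|^2,\qquad0<c_\alpha<\infty.\tag{10}$$

Let $I_0=[1,\infty)$ and $I_j=[2^{-j},2^{1-j})$ for $j\ge1$. A site at scale $j$ is a pair $(\tau,t)$, with $t$ uniform and $\tau$ drawn from the density proportional to $\tau^{-2k-1}$ on $I_j$. Write $E_j$ for expectation over such sites. Using (10) with $\alpha=k$ and with $\alpha=m$, we obtain, for $f\in\mathcal F$,

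$$Q(f)=\sum_{j\ge0}w_j\,E_ja^2,\qquad w_j\asymp4^{jk},\qquad E_ja^2\le C4^{-jm},$$

where the $w_j$ are known.

To measure $a(\tau,t)$, draw $u$ from the density $|\Psi|$, observe $f$ at $t-\tau u$, and multiply by the sign of $\Psi(u)$. The result is a variable in $[-1,1]$ with mean $a(\tau,t)$, plus an independent standard normal. So Lemma 4 applies, with $\gamma\asymp2^{-jm}$ and $H+1\le C(j+1)$.

Spend $n_j$ observations on scale $j$ for $j\le J'$, and ignore the finer scales. The root mean squared error is at most

$$C\sum_{j\le J'}2^{j(2k-m)}(j+1)^{e/2}n_j^{-1/2}+C4^{-J'(m-k)}.$$

Choose $J'$ so that $4^{J'm}\asymp n/L^e$, and allocate as follows.

- If $m<2k$, take $n_j=n/[2(J'+1-j)^2]$. The finest scale dominates, and the error is at most $C(L^e/n)^{(m-k)/m}$.
- If $m>2k$, take $n_j=n/[2(j+1)^2]$. The error is at most $Cn^{-1/2}$.
- If $m=2k$, take $n_j=n/(J'+1)$. The error is at most $CL^{5/2}n^{-1/2}$.

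These are the upper bounds of Theorem 3.

## 6 Rate Optimality

We use Le Cam's testing bound. Suppose that $F\le F_0$ under one prior on $\mathcal F$, and $F\ge F_0+D$ under another. If the two laws of the data are within $\eta$ in total variation, then every estimator has maximum mean squared error at least

$$D^2(1-\eta)/8.\tag{11}$$

The data here include the design and its random inputs. For any design, the Kullback–Leibler divergence between the laws under $f$ and $g$ is $\frac12E_f\sum_i(f-g)^2(t_i)$. By Pinsker's inequality, a divergence of at most $1/2$ allows $\eta=1/2$.

If $\|f-g\|_\infty\le n^{-1/2}$, the divergence is at most $1/2$ for every sequential design. This proves the lower bound in Theorem 2. Applied to a sinusoid $f_0\in\mathcal F$ and to $(1-n^{-1/2})f_0$, it also gives $r_n^{\rm seq}\ge cn^{-1/2}$ for $Q$.

Next let $F$ be translation invariant, and let $f,g\in\mathcal F$ satisfy $\|f-g\|_2\le n^{-1/2}$. Translate both functions by a uniform random vector, and reveal that vector along with the data. For a randomized design the translation is independent of the points, so the divergence is $\frac n2\|f-g\|_2^2\le\frac12$. This completes the proof of Theorem 1.

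For the rest of Theorem 3, divide the torus into $N=h^{-d}$ cubes of side $h$. In cube $\kappa$ place a rescaled copy $\varphi_\kappa$ of a fixed smooth nonzero bump, with $0\le\varphi_\kappa\le1$. Let

$$f=\sum a_\kappa\varphi_\kappa,\qquad\bar a^2=N^{-1}\sum a_\kappa^2.$$

Then $Q(f)$ is a constant times $h^{-2k}\bar a^2$, and $\|f\|_B\le Ch^{-m}\bar a$ by (4). Put $\gamma=c_1h^m$ with $c_1$ small. We get

$$f\in\mathcal F\ \text{ and }\ Q(f)\ge c\gamma^{2(m-k)/m}\qquad\text{whenever }\ \max|a_\kappa|\le1,\ \ \tfrac12\gamma^2\le\bar a^2\le2\gamma^2.\tag{12}$$

Define

$$n_\kappa=\sum_i\varphi_\kappa(t_i)^2,\qquad Y_\kappa=\sum_i\varphi_\kappa(t_i)v_i.$$

Then $\sum n_\kappa\le n$. For every design, the likelihood ratio against the law $P_0$ for $f=0$ is $\prod_\kappa\exp(a_\kappa Y_\kappa-a_\kappa^2n_\kappa/2)$.

For a fixed design, at least half of the cubes have $n_\kappa\le2n/N$. Give these cubes independent random amplitudes $\pm\gamma$, and give the others amplitude zero. The mixture satisfies

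$$1+\chi^2=\prod\cosh(\gamma^2n_\kappa)\le\exp(\gamma^4n^2/N).$$

Taking $h$ to be a small constant times $n^{-2/(4m+d)}$ makes $\chi^2\le1$. Then (11) and (12) prove part (iii).

Against other designs we use sparse alternatives whose sparsity is unknown. For $I<l\le2I$, let $P_l$ be the law of the data when the $a_\kappa$ are independent, equal to $\alpha_l=2^l\gamma$ with probability $\pi_l=4^{-l}$, and zero otherwise.

**Lemma 5** *Let $I\ge1$ be an integer. For every randomized design,*

$$\min_{I<l\le2I}\mathrm{TV}(P_0,P_l)\le\frac{2n\gamma^2}{I^2}+\big(\exp(n\gamma^22^{-I})-1\big)^{1/2}.$$

*For every sequential design,*

$$\min_{I<l\le2I}\mathrm{KL}(P_0\,\|\,P_l)\le\frac{Cn\gamma^2}{I}.$$

Take $I=\lfloor c_2L\rfloor$. Choose $h$ so that $\gamma^2$ is a small constant times $I^e/n$, with $e=2$ for randomized designs and $e=1$ for sequential designs. Lemma 5 then provides an $l$ with $\mathrm{TV}(P_0,P_l)\le1/2$.

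If $c_2$ is small, then $\alpha_{2I}\le1$ and $N\pi_{2I}\to\infty$. So the conditions in (12) hold with prior probability tending to one, and conditioning on them changes the total variation by $o(1)$. By (11), the error is at least $c(L^e/n)^{(m-k)/m}$, for every $m>k$. This completes the proof of Theorem 3.

## 7 Comparison: Optimal Recovery

In optimal recovery, all of $f$ is available, but an adversary has added a perturbation of $L_s$ norm at most $\eta$. The minimax error over $\mathcal G$ is then $\frac12\Omega_s(2\eta;\mathcal G)$.

Theorems 1 and 2 compare this problem with the statistical one. For translation invariant local functionals, $n$ noisy values at well randomized points are worth as much as complete data with an $L_2$ perturbation of size $n^{-1/2}$. On Hölder balls, $n$ sequential values are worth as much as complete data with a uniform perturbation of that size, for every local functional. Both statements are up to logarithms and the stated change of class.

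For $Q$ on a Sobolev ball with $k<m<2k$, we have

$$|Q(f)-Q(g)|\le C\|f+g\|_{H^m}\|f-g\|_{H^{2k-m}}.$$

Interpolation gives $\Omega_2(\delta)\le C\delta^{2(m-k)/m}$, and a sinusoid of amplitude $c\delta$ and frequency of order $\delta^{-1/m}$ attains this order. So Theorem 3(i) says that

$$r_n^{\rm ran}\asymp\Omega_2\big(\log n/\sqrt n\big),\qquad r_n^{\rm seq}\asymp\Omega_2\big(\sqrt{\log n/n}\big).$$

In particular, the logarithmic factor in Theorem 1 cannot be removed altogether.

Donoho and Nussbaum bound only the $m$-th derivative, with $d=1$. Theorem 3 holds for their class too. Subtracting a fresh observation at the origin from each observation replaces $f$ by $f-f(0)$, which is bounded and has the same $Q$. For $\int(f'')^2$ with three derivatives, the equispaced rate $n^{-4/13}$ thus improves to $(\log n/n)^{1/3}$.

The method applies equally to functionals that are not smooth. Let $F(f)=\int|\nabla^kf|^a$, with $0<a\le1$, $0\le k<m$ and $p\ge2$. Then

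$$|F(f)-F(g)|\le\|\nabla^k(f-g)\|_2^a,$$

and interpolation gives $\Omega_2(\delta)\le C\delta^{a(m-k)/m}$. The sinusoid above attains this order while having sup norm at most $\delta$. Hence $r_n^{\rm ran}$ and $r_n^{\rm seq}$ both equal $n^{-a(m-k)/(2m)}$ up to logarithms, in every dimension.

For the total variation $\int|\nabla f|$, the exponent is $(m-1)/(2m)$. For $\int|f|$ it is $1/2$. By contrast, in the one-dimensional white noise model the exponent for $\int|f|$ on Hölder balls is $m/(2m+1)$ (Lepski, Nemirovski and Spokoiny, 1999).

Locality cannot be dropped. On a Hölder ball, $F(f)=\max f$ has $\Omega_\infty(\delta)\le\delta$. But for any sequential design, some cube of section 6 has $E_0n_\kappa\le nh^d$. A bump of height $ch^m$ in that cube gives divergence at most $Cnh^{2m+d}$. This yields the familiar bound $r_n^{\rm seq}\ge cn^{-m/(2m+d)}$.

## 8 Appendix: Proofs

### 8.1 Proof of Lemma 1

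Let $A$ be the set of $\lambda\in\Lambda$ for which $\theta'_\lambda$ or $\theta''_\lambda$ is nonzero. Outside $A$ we have $\Delta_\lambda=0$. Since the entries are multiples of $\epsilon$,

$$\epsilon\le|\theta'_\lambda|+|\theta''_\lambda|,\qquad\lambda\in A.\tag{13}$$

Pass from $\theta''$ to $\theta'$ by changing one layer at a time. Every intermediate array lies in $2\Theta$, and layers after $\Lambda$ have no effect on $D_\lambda$. At the start of a given step, let $g$ be the current sum over the layers before $\Lambda$. Let $g_1=g+\sum_{\mu\in\Lambda}a_\mu\psi_\mu$ be the current sum up to and including $\Lambda$.

Suppose the step changes $\Lambda$ itself. By (1), it changes $D_\lambda$ by

$$F(g_1+u_\lambda)-F(g_1),\qquad u_\lambda=(\theta'_\lambda-\theta''_\lambda)\psi_\lambda.$$

Suppose instead that it changes an earlier layer, replacing $g$ by $g+w$. Then $|\nabla^iw|\le C\epsilon2^{ij}$ for $i\le M$. Put $u_\lambda=\chi_\lambda w$. Near the support of $\psi_\lambda$ we have $g+w=g+u_\lambda$. So by (1) the change in $D_\lambda$ is

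$$[F(g+u_\lambda+a_\lambda\psi_\lambda)-F(g+u_\lambda)]-[F(g+a_\lambda\psi_\lambda)-F(g)].$$

Regroup these terms, and note that $g+a_\lambda\psi_\lambda=g_1$ near $K_\lambda$. A second use of (1) turns the change into

$$[F(g_1+u_\lambda)-F(g_1)]-[F(g+u_\lambda)-F(g)].$$

Thus $\Delta_\lambda$ is a signed sum of at most $CL$ terms of the form $F(b+u_\lambda)-F(b)$. In each term, $b$ has coefficients in $2\Theta$ and does not depend on $\lambda$. The function $u_\lambda$ is supported in $K_\lambda$ and satisfies $|\nabla^iu_\lambda|\le C\epsilon2^{ij}$ for $i\le M$. It suffices to bound the weighted sum for one such term.

We may assume that $A$ is nonempty. For any numbers $y_\lambda\in[0,1]$, (4) and (13) give

$$\Big\|\sum_{\lambda\in A}y_\lambda u_\lambda\Big\|_B\le C\epsilon\,2^{j(m-d/p)}|A|^{1/p}\le C.$$

So all the functions $b+\sum_Ay_\lambda u_\lambda$ lie in $\mathcal B(R)$, for a suitable constant $R$. Put $\phi_\lambda(y)=F(b+yu_\lambda)-F(b)$. By (3),

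$$F\Big(b+\sum_Ay_\lambda u_\lambda\Big)=F(b)+\sum_A\phi_\lambda(y_\lambda).$$

If $\beta_\lambda>0$, cut $[0,1]$ into $\lceil1/\beta_\lambda\rceil\le2/\beta_\lambda$ equal intervals. The endpoints of one of them, suitably labelled $y_\lambda^\pm$, satisfy

$$\phi_\lambda(y_\lambda^+)-\phi_\lambda(y_\lambda^-)\ge\tfrac12\beta_\lambda|\phi_\lambda(1)|,\qquad|y_\lambda^+-y_\lambda^-|\le\beta_\lambda.$$

If $\beta_\lambda=0$, take $y_\lambda^\pm=0$. The two functions $b+\sum_Ay_\lambda^\pm u_\lambda$ differ by at most $C\epsilon2^{-jd/s}\|\beta\|_{\ell_s}$ in $L_s$. Therefore

$$\sum_A\beta_\lambda|\phi_\lambda(1)|\le2\,\Omega_s\big(C\epsilon2^{-jd/s}\|\beta\|_{\ell_s};\mathcal B(R)\big),$$

and (2) finishes the proof.

### 8.2 Proof of Lemma 2

Let $W$ be the maximum in the statement. If at most $N/\nu$ entries are nonzero, then $\sum|\Delta_\lambda|\le W$, and the mean absolute error is at most $2W$.

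Otherwise, choose $\tau>0$ so that $\beta_\lambda=\min(1,|\Delta_\lambda|/\tau)$ has $\|\beta\|_{\ell_2}^2=N/\nu$. The entries with $|\Delta_\lambda|>\tau$ have absolute sum at most $W$, and so contribute at most $2W$.

The remaining entries have sum of squares at most $\tau W$. Their part of $\hat S$ therefore has variance at most $(N/\nu)\tau W$. Since

$$\tau N/\nu=\sum\tau\beta_\lambda^2\le\sum\beta_\lambda|\Delta_\lambda|\le W,$$

they contribute at most $W$.

### 8.3 Proof of Lemma 3

Let $b=2^w$ be the least power of two with $b\ge4dC_0J$. Let $U$ be uniform on the torus. For $0\le i\le J$, the cubes of *generation* $i$ are those of the standard grid of side $b^{-i}$, translated by $U$. They form a tree, whose root is the whole torus.

Assign an index $\mu$ of level $j$ to the cube containing $t_\mu$ in generation $\max(0,\lfloor j/w\rfloor-1)$. A cube of generation $i$ receives only levels below $(i+2)w$, and hence at most $Cb^{2d}$ indices.

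Call $\lambda\in\Lambda$ *good* if every member of its cone is assigned to a cube containing $t_\lambda$. If a member $\mu$ of level $j$ is assigned to generation $i\ge1$, then

$$|t_\mu-t_\lambda|_\infty\le C_02^{-j}\le C_0b^{-i-1}.$$

So $\lambda$ is good unless, for some $1\le i\le J$, the point $t_\lambda$ lies within $C_0b^{-i-1}$ of a face of generation $i$. For each $i$ this has probability at most $2dC_0/b$. Hence

$$q_\lambda:=P(\lambda\text{ is good})\ge\tfrac12.$$

The numbers $q_\lambda$ do not depend on $x$.

Fix $U$. Attach each good $\lambda$ as a leaf to the cube of generation $J$ containing $t_\lambda$. For a node $K$, let $x_K$ be the coordinates assigned to it, and $x_{<K}$ those assigned to its strict ancestors. For a leaf, $V_\lambda=|\Delta_\lambda(x)|$ is a function of $x_{<\lambda}$. For a cube, define recursively

$$V_K(x_{<K})=\max_{x_K}\sum_{K'\text{ child of }K}V_{K'}(x_{<K},x_K).$$

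Disjoint subtrees carry disjoint sets of coordinates, and $X$ is a product. So the maximizing choices in different subtrees can be made simultaneously, and

$$V_{\rm root}=\max_{x\in X}\sum_{\lambda\text{ good}}|\Delta_\lambda(x)|\le W.$$

Now start at the root. At a cube $K$, read the actual $x_K$, and move to the child $K'$ with probability $V_{K'}/V_K$. These probabilities sum to at most one. With the remaining probability, or if $V_K=0$, stop and return zero. On reaching a leaf $\lambda$, return

$$Z=V_{\rm root}\operatorname{sign}(\Delta_\lambda(x))/q_\lambda.$$

The probabilities along a path telescope, so a good $\lambda$ is reached with probability $|\Delta_\lambda(x)|/V_{\rm root}$. (If $V_{\rm root}=0$, all good increments vanish.) Hence

$$E(Z\mid U)=\sum_{\lambda\text{ good}}\Delta_\lambda(x)/q_\lambda.$$

Averaging over $U$ gives the required mean. Also $|Z|\le2W$, and at most $C(J+1)b^{2d}\le CL^{2d+1}$ coordinates are read.

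### 8.4 Proof of Lemma 4

For $0\le l\le H$, we define a *test* of order $l$ at a site. It has up to $H-l$ rounds of $K4^l$ measurements each, where $K$ is a large constant. After each round the test stops and fails, unless the mean of all its measurements so far exceeds $2^{-l}/2$ in absolute value. It succeeds if it survives every round. In particular, the test of order $H$ always succeeds.

After round $i$, the mean differs from $a$ by more than $2^{-l}/4$ with probability at most $2e^{-iK/64}\le16^{-i}$. This has two consequences.

- If $|a|\le2^{-l}/4$, the test survives round $i$ with probability at most $16^{-i}$.
- If $|a|\ge2^{-l}$, the test fails with probability at most $1/15$.

A *trial* of order $l$ draws a new site and runs independent tests of orders $0,\dots,l$ there. It also forms two fresh averages $y,y'$, of $4^l$ measurements each. It returns $Z_l=yy'$ if $l$ is the first order at which a test succeeds, and returns zero otherwise.

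Let $\omega_l(a)$ be the conditional probability that the first success is at order $l$. Then $\sum_{l=0}^H\omega_l(a)=1$, and

$$E(Z_l\mid a)=\omega_l(a)a^2,\qquad E(Z_l^2\mid a)\le8\,\omega_l(a)(a^4+16^{-l}).$$

We claim that

$$\sum_{l=0}^H4^l\omega_l(a)(a^4+16^{-l})\le C(a^2+\gamma^2).\tag{14}$$

When $|a|\le2^{-l}/4$, we have $\omega_l(a)\le16^{l-H}$, and these terms sum to at most $C4^{-H}$. If other terms remain, let $l_0$ be the first of their indices. Then $\frac14<2^{l_0}|a|\le1$, and $\omega_l(a)\le C15^{l_0-l}$ for $l\ge l_0$. These terms sum to at most $C4^{l_0}a^4\le Ca^2$. This proves (14).

For a real number $N\ge4^H$, run $\lceil N4^{-l}\rceil$ trials of each order $l$, and add the $H+1$ averages. The result is unbiased for $Ea^2$. By (14), its variance is at most $C\gamma^2/N$. If $N<4^H$, the estimator zero already has squared error at most $\gamma^4\le\gamma^2/N$. It remains to choose $N$.

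With allocation in advance, take every measurement that a trial might need. A trial of order $l$ then costs at most $C4^l(H+1)$, and the total cost is at most $CN(H+1)^2$. So we may take $N=cn/(H+1)^2$.

With sequential allocation, the number of rounds in a test of order $l$ has second moment at most

$$C+(H-l)^2P(|a|>2^{-l}/4)\le C+16(H-l)^24^{l-H}\le C.$$

So the cost of a trial of order $l$ has second moment at most $C16^l$. The total cost has mean at most $CN(H+1)$ and variance at most $CN4^H$.

Take $N=cn/(H+1)$, with $c\le1$ so small that the mean cost is at most $n/2$. By Chebyshev's inequality, the budget is exceeded with probability at most $C/(N\gamma^2)$. In that case stop and return zero. This adds at most $\gamma^4\cdot C/(N\gamma^2)=C\gamma^2/N$ to the mean squared error.

### 8.5 Proof of Lemma 5

Note that $\pi_l\alpha_l^2=\gamma^2$ for every $l$. Put

$$\mathcal L_{\kappa,l}=\exp(\alpha_lY_\kappa-\alpha_l^2n_\kappa/2),$$

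so that $dP_l/dP_0=\prod_\kappa(1-\pi_l+\pi_l\mathcal L_{\kappa,l})$.

*Randomized designs.* Condition on the points. Call $\kappa$ *heavy* for $l$ if $n_\kappa\alpha_l^2>l\log2$. Setting the amplitudes of the heavy cubes to zero changes the prior, in total variation, by at most $\pi_l$ times their number.

If $\kappa$ is heavy for $l>I$, then $\pi_l<n_\kappa\gamma^2/(I\log2)$. Summing a geometric series,

$$\sum_{I<l\le2I}\pi_l\,\#\{\kappa\text{ heavy for }l\}\le\frac{2n\gamma^2}{I}.$$

For the modified prior,

$$\log(1+\chi^2)\le\sum_{\kappa\text{ not heavy}}\pi_l^2\big(e^{n_\kappa\alpha_l^2}-1\big)\le\sum_\kappa\pi_l^2\,n_\kappa\alpha_l^2\,2^l\le n\gamma^22^{-I}.$$

Use $\mathrm{TV}\le\sqrt{\chi^2}$, and average over $l$ and over the points. This gives the first assertion.

*Sequential designs.* Under $P_0$ we have $E_0\mathcal L_{\kappa,l}=1$ and $E_0Y_\kappa=0$. Hence

$$\mathrm{KL}(P_0\|P_l)=\sum_\kappa E_0\,G_{\pi_l}(\mathcal L_{\kappa,l}),\qquad G_\pi(x)=\pi(x-1)-\log(1+\pi(x-1)),$$

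and

$$E_0(\mathcal L_{\kappa,l}-1-\log\mathcal L_{\kappa,l})=\tfrac12\alpha_l^2E_0n_\kappa.$$

Fix a convex $C^2$ function $g$ that vanishes on $(0,2]$, with $g''$ nonzero, supported in $[2,4]$, and bounded by $1$. For $\pi\le1/2$,

$$G_\pi(x)\le C\pi^2(x-1-\log x)+C\pi g(x).$$

Indeed, for $x\le8$ we have $G_\pi(x)\le\pi^2(x-1)^2$, which the first term bounds. For $x>8$ we have $G_\pi(x)\le\pi x$, which the second term bounds.

After taking expectations and summing over $\kappa$ and $l$, the first term contributes at most $Cn\gamma^2\sum_l\pi_l\le Cn\gamma^2$.

For the second term, realize $z_i$ as $W(i)-W(i-1)$, with $W$ a Brownian motion. Under $P_0$, interpolate the statistics by

$$Y_\kappa(u)=\int_0^u\varphi_\kappa(t_{\lceil y\rceil})\,dW(y),\qquad n_\kappa(u)=\int_0^u\varphi_\kappa(t_{\lceil y\rceil})^2\,dy,$$

and define $\mathcal L_{\kappa,l}(u)$ accordingly. The integrands are bounded and predictable, and $g'$ is bounded. So Itô's formula gives

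$$\pi_lE_0\,g(\mathcal L_{\kappa,l})\le8\gamma^2E_0\int_0^n\mathbf 1\{2\le\mathcal L_{\kappa,l}(u)\le4\}\,dn_\kappa(u).\tag{15}$$

At any time, at most three values of $l$ make the indicator equal to one. To see this, write $Y=Y_\kappa(u)$ and $T=n_\kappa(u)$, and let $l'$ be the largest such value. Then $\alpha_{l'}T/2<Y$. For $l<l'$ it follows that

$$\alpha_lY/2<\alpha_lY-\alpha_l^2T/2\le\alpha_lY.$$

If the middle expression lies in $[\log2,\,2\log2]$, then $\alpha_lY\in[\log2,\,4\log2)$. Since $\alpha_l$ doubles with $l$, this allows at most two values of $l<l'$.

Summing (15) over $l$ and $\kappa$ therefore gives at most $24n\gamma^2$. Altogether,

$$\sum_{I<l\le2I}\mathrm{KL}(P_0\|P_l)\le Cn\gamma^2,$$

and the second assertion follows.

## References

[1] Arora, S. (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **45**, 753–782.

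[2] Bergh, J. and Löfström, J. (1976) *Interpolation Spaces: An Introduction*. Springer-Verlag.

[3] Bickel, P. J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

[4] Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023) When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *Advances in Neural Information Processing Systems* **36**.

[5] Cai, T. T. and Low, M. G. (2005) Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930–2956.

[6] Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

[7] Donoho, D. L. and Nussbaum, M. (1990) Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6**, 290–323.

[8] Fan, J. (1991) On the estimation of quadratic functionals. *Ann. Statist.* **19**, 1273–1294.

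[9] Giles, M. B. (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* **56**, 607–617.

[10] Giles, M. B. and Haji-Ali, A.-L. (2019) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* **7**, 497–525.

[11] Goldreich, O. (2017) *Introduction to Property Testing*. Cambridge University Press.

[12] Heinrich, S. (1998) Monte Carlo complexity of global solution of integral equations. *J. Complexity* **14**, 151–175.

[13] Heinrich, S. (2018) On the complexity of computing the $L_q$ norm. *J. Complexity* **49**, 1–26.

[14] Jamieson, K., Haas, D. and Recht, B. (2016) The power of adaptivity in identifying statistical alternatives. *Advances in Neural Information Processing Systems* **29**.

[15] Juditsky, A. and Nemirovski, A. (2016) Estimating linear and quadratic forms via indirect observations. arXiv:1612.01508.

[16] Knuth, D. E. (1975) Estimating the efficiency of backtrack programs. *Math. Comp.* **29**, 121–136.

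[17] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

[18] Malloy, M. L. and Nowak, R. D. (2014) Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* **60**, 7862–7873.

[19] Meyer, Y. (1992) *Wavelets and Operators*. Cambridge University Press.

[20] Nazarov, F., Treil, S. and Volberg, A. (2003) The $Tb$-theorem on non-homogeneous spaces. *Acta Math.* **190**, 151–239.

[21] Polyak, B. T. and Tsybakov, A. B. (1990) Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26**, 126–133.

[22] Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
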